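\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{setspace}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cvar}{\mathrm{CVaR}_\delta}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\PS}{\mathrm{PS}_n}
\newcommand{\SR}{\mathrm{SR}_n}
\newcommand{\Var}{\operatorname{Var}}

\title{Why Is the Sample-Risk Premium Quadratic or Linear?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\onehalfspacing
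\maketitle

\begin{abstract}
A decision learned from data is exposed to two random draws, the training sample and the future outcome. Besbes and Rieger (2026) evaluate both with a single conditional value-at-risk (CVaR), and split the resulting regret into expected post-sample regret and a sample-risk premium. Their main theorems concern actions that approach the optimum at rate $r_n$. The first component is then of order $r_n^2$. The premium is of order $r_n^2$ if the loss has a density at its tail cutoff, and of order $r_n$ if it has a moving atom there.

We give one short, self-contained proof of both theorems. After rescaling, the premium is the minimum of a convex function of one real variable. The delta method identifies the limit of this function, and convexity carries the minimum to the limit. The sharp constants come out of the same argument, and the original Lipschitz hypothesis is weakened to quadratic growth.
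\end{abstract}

\textbf{keywords}: data-driven decisions, conditional value-at-risk, sample-risk premium, delta method

\section{Introduction}

A hospital that sets staffing from past admissions can be caught out by a busy night, or by a quiet history that led it to staff too lightly. A measure of tail risk for the staffing rule should count both possibilities. Computing the CVaR of each staffing level the rule might choose, and then averaging, generally gives a smaller number than the CVaR of the rule itself.

\citet{BR} call the difference the \emph{sample-risk premium}. They show that its order depends on the distribution of the loss at the cutoff where the tail begins. With a density at the cutoff, the premium is quadratic in the error of the learned action. With an atom that moves with the action, it is linear, and it eventually accounts for nearly all of the regret. These two statements, their Theorems~3.4 and~3.5, are the main results of their paper. Their proof restricts the action to a neighborhood of the optimum, bounds the premium on both sides by a dispersion functional, shows that this functional does not collapse, and estimates what was lost by the restriction.

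We ask whether the two orders can be read off from a single limit, and find that they can. CVaR is a minimum over a threshold, and the premium is the smallest average cost of using one threshold for every action the policy may return. Near the optimum, this cost is approximately homogeneous in the action error and the threshold error taken together. Its degree is two at a density and one at an atom. We rescale both errors by the learning rate, take expectations, and minimize last. The degree of homogeneity becomes the order of the premium.

\subsection{Main contributions}

\emph{One proof for both regimes.}
Theorem~\ref{thm:main} contains Theorems~3.4 and~3.5 of \citet{BR}. Its proof has three short steps and one elementary lemma, and the regimes differ only in the first step. It needs no event on which the action is localized, no dispersion functional, and no two-sided bounds at a fixed sample size. Its inputs are the variational formula for CVaR and textbook facts about weak convergence.

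\emph{Constants and weaker hypotheses.}
Because the proof computes a limit, it also gives the leading constants, for which the original paper has two further proofs. Away from the optimum, we require only that the expected absolute loss grow at most quadratically. The orders and the constants are due to \citet{BR}. Our contribution is the proof and the wider scope that comes with it.

\subsection{Related literature}

We draw on work about the premium itself and on the asymptotic theory of convex minimization.

\paragraph{Total CVaR and the premium.}
The criterion is the total CVaR of \citet{LSS}. The decomposition, the shared-threshold formula for the premium, and the two regimes are from \citet{BR}, whose proof is the only earlier one we know. Their companion paper \citep{BRnews} applies the theorems to the newsvendor by citation.

Our first step is close to calculations in \citet{BR}. They integrate the threshold derivative at an atom in their Appendix~A.15. In their Appendix~A.10 they record the smooth case of our joint expansion~\eqref{eq:joint}, in order to interpret a constant once the theorem has been proved. The proof of their Corollary~A.1 extends a local bound on the cutoff to all actions, a device we also use. We show that the joint expansion, stated for both regimes, leads directly to the theorems. Quadratic and linear growth of the excess quantile loss had been studied earlier by \citet{SC}.

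\paragraph{Limits of convex minimization problems.}
Rescaling a convex criterion and using convexity to confine its minimizer is a standard method in asymptotic statistics; \citet{HP} give an account and a history. \citet{Knight} combines it with an integral identity to treat median regression under different local behaviors of the distribution function. Our passage to the limit of the minima is the usual argument for epi-convergence \citep[Chapter~7]{RW}, and our lemma is a form of the delta method for moments \citep[Chapter~3]{vdV}. We apply these ideas to a deterministic function of the CVaR threshold, and prove the cases we need.

\section{Problem Formulation}\label{sec:problem}

We use the model of \citet{BR}. An action $x$ in a nonempty Borel set $\X\subseteq\R$ incurs the loss $c(x,\xi)$, where $\xi\sim F$. The distribution $F$ and the level $\delta\in(0,1)$ are fixed, and we mostly omit them from the notation.

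\paragraph{CVaR.}
For an integrable random variable $Y$, let $\cvar[Y]$ be the average of its quantile function over $(\delta,1)$. By \citet[Theorem~10]{RU},
\begin{equation}\label{eq:RU}
\cvar[Y]=\min_{t\in\R}\Bigl\{t+\frac{\E(Y-t)^+}{1-\delta}\Bigr\},
\end{equation}
and the lower $\delta$-quantile of $Y$ is a minimizer. For a fixed action, define
\begin{align*}
H_x(t)&:=\Prob\bigl(c(x,\xi)\le t\bigr), & q(x)&:=\inf\{t:H_x(t)\ge\delta\},\\
\phi(x,t)&:=t+\frac{\E(c(x,\xi)-t)^+}{1-\delta}, & Q(x)&:=\cvar[c(x,\xi)]=\phi(x,q(x)).
\end{align*}
The number $q(x)$ is the \emph{cutoff} of $x$.

\paragraph{Policies and the oracle.}
A policy, possibly randomized, turns $n$ observations into a random action $x_n\in\X$. Its regret is $\cvar[c(x_n,\xi)]-\opt$, where the CVaR is over $x_n$ and $\xi$ jointly and $\opt:=\inf_{x\in\X}Q(x)$. A minimizer of $Q$ is an \emph{oracle action}. We keep the standing conditions of the original paper throughout.

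\begin{assumption}[Standing conditions]\label{ass:standing}
The function $c$ is jointly measurable, $x_n$ is independent of $\xi$, the losses $c(x,\xi)$ for $x\in\X$ and $c(x_n,\xi)$ are integrable, and $\opt>-\infty$.
\end{assumption}

Tonelli's theorem makes $H$ and $\phi$ Borel in $(x,t)$. Since $q(x)\le t$ exactly when $H_x(t)\ge\delta$, the functions $q$ and $Q$ are Borel too.

\paragraph{Growth condition.}
Writing $C$ for a finite constant that may change from line to line, we require
\begin{equation}\label{eq:growth}
\E|c(x,\xi)|\le C(1+x^2)\qquad\text{for all }x\in\X.
\end{equation}
\citet{BR} assume instead that $|c(x,\xi)-c(y,\xi)|\le L(\xi)|x-y|$ with $\E L(\xi)<\infty$. Fixing $y$ and taking expectations shows that their condition implies~\eqref{eq:growth}. Condition~\eqref{eq:growth} also holds for every bounded loss, and for squared loss on all of $\R$ when $\E\xi^2<\infty$.

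\section{Asymptotics of combined-risk regret}\label{sec:main}

Regret is the sum of the expected post-sample regret and the sample-risk premium,
\[
\PS:=\E Q(x_n)-\opt,\qquad \SR:=\cvar[c(x_n,\xi)]-\E Q(x_n).
\]

\paragraph{The cost of a shared threshold.}
Let $e(x,t):=\phi(x,t)-Q(x)$ be the cost of using the threshold $t$ in place of $q(x)$. It is nonnegative and convex in $t$. Independence and~\eqref{eq:RU} give
\begin{equation}\label{eq:SR}
\SR=\min_{t\in\R}\E\,e(x_n,t).
\end{equation}
Since $\E(c(x,\xi)-t)^+=\int_t^\infty(1-H_x(y))\,dy$, we also have, for every $w\in\R$,
\begin{equation}\label{eq:integral}
e\bigl(x,q(x)+w\bigr)=\frac1{1-\delta}\int_0^w\bigl[H_x(q(x)+y)-\delta\bigr]\,dy.
\end{equation}
For small $y$, the integrand is nearly linear at a density and nearly a step function at an atom. This is the only difference between the two regimes.

\subsection{The limit of each component}

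Fix an oracle action $x^*$ in the interior of $\X$, and put $q^*:=q(x^*)$. Each regime specifies a slope $a$, an exponent $\gamma$, and a function $\psi$.

\paragraph{Smooth regime.}
The cutoff $q$ is differentiable at $x^*$. For $(x,t)$ in a neighborhood of $(x^*,q^*)$, the distribution $H_x$ has a density $g_x(t)$. This density is jointly continuous at $(x^*,q^*)$, with value $g\in(0,\infty)$ there. Set
\[
a:=q'(x^*),\qquad \gamma:=2,\qquad \psi(w):=\frac{g\,w^2}{2(1-\delta)}.
\]

\paragraph{Atomic regime.}
The probabilities $\delta_-:=\Prob(c(x^*,\xi)<q^*)$ and $\delta_+:=\Prob(c(x^*,\xi)\le q^*)$ satisfy $\delta_-<\delta<\delta_+$. There is a function $\ell$, differentiable at $x^*$ with $\ell(x^*)=q^*$, such that
\begin{equation}\label{eq:isolation}
\Prob\bigl(c(x,\xi)<\ell(x)-y\bigr)\to\delta_-,\qquad
\Prob\bigl(c(x,\xi)\le\ell(x)+y\bigr)\to\delta_+
\end{equation}
as $(x,y)\to(x^*,0^+)$. These are the isolation limits of \citet{BR}, written for the complementary events. Set
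\[
a:=\ell'(x^*),\qquad \gamma:=1,\qquad
\psi(w):=\frac{(\delta_+-\delta)\,w^++(\delta-\delta_-)(-w)^+}{1-\delta}.
\]

\begin{theorem}[Smooth and atomic regimes]\label{thm:main}
Let Assumption~\ref{ass:standing} and condition~\eqref{eq:growth} hold. Let $Q$ be twice differentiable at an interior oracle action $x^*$ at which one of the two regimes applies. Suppose that
\[
x_n=x^*+r_nZ_n,\qquad 0<r_n\to0,\qquad Z_n\Rightarrow Z,
\]
with $\{Z_n^2\}$ uniformly integrable. Then
\begin{equation}\label{eq:limits}
\frac{\PS}{r_n^2}\longrightarrow\frac12Q''(x^*)\,\E Z^2,
\qquad
\frac{\SR}{r_n^\gamma}\longrightarrow\min_{s\in\R}\E\,\psi(s-aZ),
\end{equation}
and both limits are finite. If $Q''(x^*)>0$, $a\ne0$, and $Z$ is nondegenerate, both limits are positive. In that case $\PS=\Theta(r_n^2)$ in both regimes, while
\[
\SR=\Theta(r_n^2)\ \text{ in the smooth regime},\qquad
\SR=\Theta(r_n)\ \text{ in the atomic regime}.
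\]
\end{theorem}

Appendix~\ref{prf:main} gives the proof. The hypotheses of Theorem~3.4 of \citet{BR} imply those of the smooth case, and the hypotheses of their Theorem~3.5 imply those of the atomic case, including in each case the three conditions for positivity. The stated orders are their conclusions.

The second limit is a local version of~\eqref{eq:SR}. Measured from $q^*$ in units of $r_n$, the cutoff of the learned action sits at $aZ$ and the shared threshold sits at $s$. The function $\psi$ charges for the gap between them.

\subsection{The leading constants}

In the smooth regime, the minimum in~\eqref{eq:limits} is $ga^2\Var(Z)/(2(1-\delta))$. In the atomic regime it is $\W(aZ)/(1-\delta)$, where
\[
\W(Y):=\inf_{t\in\R}\E\bigl[(\delta_+-\delta)(t-Y)^++(\delta-\delta_-)(Y-t)^+\bigr]
\]
is the weighted absolute deviation of \citet{BR}. Their Propositions~3.6 and~3.8 state these limits with the following normalization.

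\begin{corollary}[Coefficients]\label{cor:constants}
Under the hypotheses of Theorem~\ref{thm:main}, let $a\neq0$ and let $Z$ be nondegenerate. Then $\PS/\E(x_n-x^*)^2\to Q''(x^*)/2$, and
\[
\frac{\SR}{\Var(x_n)}\to\frac{ga^2}{2(1-\delta)}\quad\text{(smooth)},
\qquad
\frac{\SR}{\W(q(x_n))}\to\frac1{1-\delta}\quad\text{(atomic)}.
\]
\end{corollary}

Appendix~\ref{prf:constants} makes the conversion. When the limits in~\eqref{eq:limits} are positive, dividing them in the smooth regime recovers the ratio in their Corollary~3.7,
\[
\frac{\SR}{\PS}\to K\,\frac{\Var(Z)}{\E Z^2},\qquad K:=\frac{ga^2}{(1-\delta)Q''(x^*)}.
\]
When $a=0$, the theorem gives $\SR=o(r_n^\gamma)$, which in the smooth regime is their Proposition~A.5.

\subsection{A comparison with the original proof}

Table~\ref{tab:compare} shows what replaces each part of the original argument. The saving comes from the order of operations. The original proof minimizes over the threshold at each $n$, and must then control that minimum uniformly in $n$. We take the limit first, so positivity has to be checked for only one explicit function. The longer route does yield inequalities at a fixed sample size, which ours does not; neither theorem asserts them.

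\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.18\textwidth}p{0.46\textwidth}p{0.28\textwidth}@{}}
\hline
\textbf{Task} & \textbf{\citet{BR}} & \textbf{This paper}\\
\hline
Local behavior & Three comparisons, with a condition linking two radii (their Lemmas~A.2 and~A.7) & One joint expansion\\[4pt]
Distant actions & A localizing event and two remainder estimates (their Appendix~A.4) & One domination bound\\[4pt]
Shared threshold & Bounds by a restricted dispersion, transferred from cutoff to action (their Lemma~A.4) & Convexity at three points\\[4pt]
Lower bound & Noncollapse of the restricted dispersion along the sequence (their Lemma~A.3) & $\psi$ vanishes only at zero\\[4pt]
Constants & Two further arguments (their Appendices~A.8 and~A.16) & The same limit\\
\hline
\end{tabular}
\caption{The parts of the two proofs.}
\label{tab:compare}
\end{table}

\section{Consequences for SAA}\label{sec:saa}

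Sample average approximation (SAA) minimizes the empirical CVaR. For a bounded loss and under further regularity conditions, Proposition~4.2 of \citet{BR} shows that its error $\sqrt n\,(x_n-x^*)$ has a nondegenerate normal limit and a uniformly integrable square. That is a separate result about one policy. We do not reprove it, and the proof of Theorem~\ref{thm:main} does not use it.

A bounded loss need not be globally Lipschitz, so the original paper returns to the proofs of its theorems to adapt them to SAA. A bounded loss does satisfy~\eqref{eq:growth}. Under the conditions of their proposition, Theorem~\ref{thm:main} therefore applies as stated, with $r_n=n^{-1/2}$. It gives their regret rates of $\Theta(n^{-1})$ in the smooth regime and $\Theta(n^{-1/2})$ in the atomic regime.

\section{Conclusion}

The smooth and atomic theorems of \citet{BR} are two cases of one limit. In each, the rescaled premium converges to the least expected cost of approximating the limiting cutoff $aZ$ by a constant. A density makes that cost quadratic and the limit a multiple of a variance. An atom makes it piecewise linear and the limit a weighted absolute deviation. In either case the limit is positive exactly when $aZ$ is not almost surely constant.

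\appendix
\section{Limits of the regret components}

\subsection{Proof of Theorem~\ref{thm:main}}\label{prf:main}

Both limits use the following lemma, which turns a local expansion into a limit of expectations. Appendix~\ref{prf:delta} proves it.

\begin{lemma}[Delta method for means]\label{lem:delta}
Let $\gamma\in\{1,2\}$, and let $f_0:\R^k\to\R$ be continuous with $f_0(rv)=r^\gamma f_0(v)$ for $r>0$. Let $f$ be a Borel function on a Borel set $D\subseteq\R^k$ containing $0$, with $f(0)=0$ and
\[
f(v)=f_0(v)+o(|v|^\gamma)\ \text{ as }v\to0,
\qquad
|f(v)|\le C(1+|v|^2)\ \text{ on }D.
\]
If $0<r_n\to0$, $r_nV_n\in D$, $V_n\Rightarrow V$, and $\{|V_n|^2\}$ is uniformly integrable, then $f_0(V)$ is integrable and $r_n^{-\gamma}\,\E f(r_nV_n)\to\E f_0(V)$.
\end{lemma}

\paragraph{Step 1: Expand the threshold cost.}
We claim that in both regimes $q'(x^*)=a$ and
\begin{equation}\label{eq:local}
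e\bigl(x,q(x)+w\bigr)=\psi(w)+o(|w|^\gamma)\qquad\text{as }(x,w)\to(x^*,0).
\end{equation}

In the smooth regime, $q'(x^*)=a$ by definition, so $q(x)\to q^*$. For $x$ near $x^*$, the function $H_x$ is therefore continuous at $q(x)$, and $H_x(q(x))=\delta$. Hence, as $(x,y)\to(x^*,0)$,
\[
H_x(q(x)+y)-\delta=\int_0^y g_x(q(x)+z)\,dz=(g+o(1))\,y.
\]
Substituting in~\eqref{eq:integral} gives~\eqref{eq:local}.

In the atomic regime, \eqref{eq:isolation} provides $\eta>0$ such that
\[
\Prob\bigl(c(x,\xi)<\ell(x)-y\bigr)<\delta<\Prob\bigl(c(x,\xi)\le\ell(x)+y\bigr)
\]
whenever $|x-x^*|<\eta$ and $0<y<\eta$. Thus $|q(x)-\ell(x)|\le y$. Letting $y\downarrow0$ shows that $q=\ell$ near $x^*$, so $q'(x^*)=a$. Now~\eqref{eq:isolation} says that $H_x(q(x)\pm y)\to\delta_\pm$ as $(x,y)\to(x^*,0^+)$. For the minus sign, this uses that $H_x(\ell(x)-y)$ lies between the values of the first probability in~\eqref{eq:isolation} at $y$ and at $y/2$. Substituting in~\eqref{eq:integral} again gives~\eqref{eq:local}.

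Apply~\eqref{eq:local} with $x=x^*+h$ and $w=q^*+u-q(x^*+h)=u-ah+o(|h|)$. Since $\psi$ is quadratic when $\gamma=2$ and Lipschitz when $\gamma=1$, we obtain
\begin{equation}\label{eq:joint}
e(x^*+h,\,q^*+u)=\psi(u-ah)+o\bigl(|(h,u)|^\gamma\bigr)\qquad\text{as }(h,u)\to0.
\end{equation}

\paragraph{Step 2: Take expectations.}
The functions $Q(x)-\opt$ and $e(x,t)$ are nonnegative. Their sum is $\phi(x,t)-\opt$, which is at most $C(1+x^2+t^2)$ by~\eqref{eq:growth}. Both therefore satisfy the growth bound of Lemma~\ref{lem:delta} once the origin is moved to $(x^*,q^*)$, where they vanish.

At the interior minimizer $x^*$, Taylor's theorem gives $Q(x^*+h)-\opt=\frac12Q''(x^*)h^2+o(h^2)$. The lemma, with exponent $2$ and $V_n=Z_n$, yields the first limit in~\eqref{eq:limits}.

For the premium, define the finite convex functions
\[
G_n(s):=r_n^{-\gamma}\,\E\,e(x_n,\,q^*+r_ns),\qquad G(s):=\E\,\psi(s-aZ).
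\]
By~\eqref{eq:SR}, $\SR/r_n^\gamma=\min G_n$. The lemma, applied to~\eqref{eq:joint} with $V_n=(Z_n,s_n)$, gives
\begin{equation}\label{eq:continuous}
G_n(s_n)\to G(s)\qquad\text{whenever }s_n\to s\text{ in }\R.
\end{equation}
The same holds along any subsequence.

\paragraph{Step 3: Minimize.}
By Jensen's inequality, $G(s)\ge\psi(s-a\E Z)\to\infty$ as $|s|\to\infty$. Choose $M>0$ with $G(\pm M)>G(0)$. By~\eqref{eq:continuous}, $G_n(\pm M)>G_n(0)$ for large $n$, so the convex function $G_n$ has a global minimizer $s_n\in[-M,M]$.

Every subsequence has a further subsequence along which $s_n$ converges, say to $\bar s$. Along it, for every $s\in\R$,
\[
G(\bar s)=\lim G_n(s_n)\le\lim G_n(s)=G(s).
\]
So $\bar s$ minimizes $G$, and $\min G_n\to\min G$ along this subsequence. The limit is the same for every subsequence, which proves the second limit in~\eqref{eq:limits}.

Finally, $\psi$ is positive except at zero, so $G(\bar s)=0$ would force $aZ=\bar s$ almost surely. This is impossible if $a\ne0$ and $Z$ is nondegenerate. A nondegenerate $Z$ also has $\E Z^2>0$, so the first limit is positive when $Q''(x^*)>0$. \qed

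\subsection{Proof of Lemma~\ref{lem:delta}}\label{prf:delta}

Write $f(v)=f_0(v)+|v|^\gamma\omega(v)$, where $\omega(v)\to\omega(0):=0$ as $v\to0$. Since $r_nV_n\to0$ in probability, the continuous mapping theorem and Slutsky's lemma give
\[
Y_n:=r_n^{-\gamma}f(r_nV_n)=f_0(V_n)+|V_n|^\gamma\,\omega(r_nV_n)\ \Rightarrow\ f_0(V).
\]
On a small ball around the origin, the expansion bounds $|f(v)|$ by $C|v|^\gamma$. Outside that ball, the growth hypothesis bounds it by $C|v|^2$. Hence, once $r_n\le1$,
\[
|Y_n|\le C\bigl(|V_n|^\gamma+r_n^{2-\gamma}|V_n|^2\bigr)\le C\bigl(1+2|V_n|^2\bigr).
\]
These $Y_n$ are therefore uniformly integrable. A uniformly integrable sequence that converges in distribution has an integrable limit, and its means converge to the mean of that limit \citep[Theorem~3.5]{Bill}. \qed

\subsection{Proof of Corollary~\ref{cor:constants}}\label{prf:constants}

Uniform integrability gives $\E(x_n-x^*)^2/r_n^2\to\E Z^2>0$ and $\Var(x_n)/r_n^2\to\Var(Z)>0$. Dividing~\eqref{eq:limits} by these limits proves the first two claims.

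For the atomic claim, put $\tilde e(x,t):=\psi(t-q(x))$, so that $\W(q(x_n))=(1-\delta)\inf_t\E\,\tilde e(x_n,t)$. This function is Borel and convex in $t$. It satisfies~\eqref{eq:local} with no error term, and hence satisfies~\eqref{eq:joint}. It is at most $C(1+x^2+t^2)$, because $\psi$ is Lipschitz and Markov's inequality gives $|q(x)|\le\E|c(x,\xi)|/\min\{\delta,1-\delta\}$. These are the only properties of $e$ used in Steps~2 and~3 to show that $\min G_n\to\min G$. Consequently,
\[
\frac{\W(q(x_n))}{r_n}\to(1-\delta)\min G>0.
\]
Since $\SR/r_n\to\min G$, the claim follows. \qed

\end{document}
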